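# A Smoothed Global Linear Convergence Rate for the Computation of Euclidean Wasserstein Barycenters

Claude

*Autonomous unpublished manuscript*

## Abstract

Yang, Li, Sun and Toh proved that a symmetric Gauss–Seidel based alternating direction method of multipliers (sGS-ADMM) converges linearly on the fixed-support Wasserstein barycenter problem, with an unspecified factor $\rho<1$. We bound this factor for the same algorithm. Take any number of input distributions with separated atoms in $\mathbb R^d$, $d\ge2$, and slightly perturb only their weights and the $m$ support points of the barycenter. The costs remain squared Euclidean distances, and the constraint matrix is unchanged. We show that, with high probability, $1/(1-\rho)$ is at most $K^{O(1+\log m/\log d)}$. Here $K$ is the product of the problem size and the reciprocals of the noise level, the separation and the failure probability. The bound is quasi-polynomial in every dimension $d\ge 2$. It becomes polynomial if $d\ge m^{\Omega(1)}$, or if the support points are perturbed in one more dimension than the atoms occupy. Without the perturbation of the support points, three distributions on a small lattice can require $2^{\Omega(m)}$ iterations.

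**Keywords:** Wasserstein barycenter, sGS-ADMM, linear convergence, smoothed analysis, error bound

## 1. Introduction

We study the computation of a Wasserstein barycenter of $N$ discrete distributions, with $n$ atoms in total, on $m$ prescribed support points. This is a linear program (LP) with $m(n+1)$ variables. Yang, Li, Sun and Toh (2021) solve its dual by an sGS-ADMM whose iterations cost $O(mn)$ operations. Their main theorem says that, for step-sizes $\tau\in(0,\frac{1+\sqrt5}2)$, a measure of the squared distance to the solution set contracts by some factor $\rho<1$. The proof combines a polyhedral error bound with the theory of Han, Sun and Zhang (2018). It gives no estimate of $1-\rho$.

Later complexity bounds for first-order barycenter methods are polynomial in the inverse accuracy (Dvinskikh and Tiapkin, 2021; Zhang, Yuan and Sun, 2022). Interior point methods depend logarithmically on the accuracy, but solve a new linear system at each step (Ge et al., 2019). For general LPs, linear rates of first-order methods have been expressed through Hoffman constants (Applegate et al., 2023), sharpness (Xiong and Freund, 2023) and circuit imbalance (Cole et al., 2024). Such rates are polynomial for totally unimodular LPs with small integer data (Hinder, 2024). The barycenter LP is not totally unimodular in general (Lin et al., 2020), and Section 5 shows that its circuit imbalance is exponential already for $N=3$.

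Smoothed analysis (Spielman and Teng, 2004) offers a way around worst-case constants. The closest results are those of Anagnostides and Sandholm (2024) for matrix games and Xiong (2025) for random LPs. Both obtain polynomial linear rates, and both need a random matrix. Bach et al. (2025) analyse the simplex method with a fixed matrix and perturbed bounds.

These results do not apply to the barycenter LP. Its matrix is fixed, and its $Nm$ coupling equations have right-hand side zero. Moving the support points supplies only $md$ random numbers for $mn$ costs, and every cost matrix keeps rank at most $d+2$. To our knowledge, no subexponential bound on the linear rate of a first-order method has been published for this setting when $N\ge3$.

Our contributions are as follows.

1. For every instance, we express the contraction factor of the sGS-ADMM through one sharpness constant (Theorem 4).
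2. Our main result (Theorem 9) concerns instances whose weights and support points are perturbed. It gives $1-\rho\ge K^{-O(1+\log m/\log d)}$ with high probability, with an exponent independent of $N$. If the atoms lie in a coordinate hyperplane, it gives $1-\rho\ge K^{-O(1)}$. The main step is to confine the relevant solutions of all nearby instances to almost the same forests. A multiscale net argument then applies to these few forests, although exponentially many exist.
3. We show that neither perturbation can be omitted (Proposition 10 and Remark 11).

Several tools come from elsewhere. Proposition 1 is the sGS decomposition of Li, Sun and Toh (2016). We allow $\tau\in(0,2)$, a range known for closely related schemes with a linear block (Gabay and Mercier, 1976; Chen et al., 2021). Lemma 5 is a continuous version of the isolation argument (Mulmuley et al., 1987; Beier and Vöcking, 2006; see also Friedlander, 2026). The shifting and deletion arguments in Lemma 6 are adapted from analyses of the simplex method (Spielman and Teng, 2004; Bach et al., 2025). Balancing the size of a net against a small-ball probability, as in Lemma 7, is standard for random matrices (Rudelson and Vershynin, 2009).

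Section 2 describes the problem and the perturbation. Section 3 recalls the algorithm, Section 4 proves the rate, and Section 5 gives slow instances. Section 6 concludes.

***Notation and Preliminaries.*** We write $\Delta_m$ for the probability simplex, $\mathbf 1$ for an all-ones vector, $\Pr_{\mathcal C}$ for the Euclidean projection onto $\mathcal C$, and $\|v\|_H^2=\langle v,Hv\rangle$. The norms $\|\cdot\|_1$ and $\|\cdot\|_\infty$ are entrywise. Constants hidden in $\lesssim$ and $O(\cdot)$ depend only on the algorithmic parameters $\beta$ and $\tau$. All events below are semialgebraic, hence measurable.

We use the rounding lemma of Altschuler, Weed and Rigollet (2017, Lemma 7). Given a matrix $\Pi\ge0$ and probability vectors $w,a$, there is $\widetilde\Pi\ge0$ with row sums $w$, column sums $a$, and
$$\|\widetilde\Pi-\Pi\|_1\le2\|\Pi\mathbf 1-w\|_1+2\|\Pi^\top\mathbf 1-a\|_1. \tag{1}$$

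## 2. Problem Statement

Distribution $t\in\{1,\dots,N\}$ has distinct *atoms* $q^{(t)}_1,\dots,q^{(t)}_{m_t}$ and weights $a^{(t)}\in\Delta_{m_t}$. We call the support points $X=(x_1,\dots,x_m)$ of the barycenter *candidates*. All points lie in $[-1,1]^d$. Given $\gamma_t>0$ with $\sum_t\gamma_t=1$, put
$$D^{(t)}_{ij}=\gamma_t\|x_i-q^{(t)}_j\|^2\in[0,L],\qquad L=4d,\qquad n=\sum_tm_t,\qquad \ell=Nm+n+d.$$
Let $\xi=(w,\{\Pi^{(t)}\})$, $c=(0,\{D^{(t)}\})$ and $\mathcal C=\Delta_m\times\mathbb R_+^{mn}$. Define
$$A_1\xi=\{\Pi^{(t)}\mathbf 1-w\},\qquad A_2\xi=\{(\Pi^{(t)})^\top\mathbf 1\},\qquad A=[A_1;A_2],\qquad b=[0;a].$$
The barycenter problem and its dual, in the variable $p=(y,z)$, are
$$\mathrm v^*=\min\{\langle c,\xi\rangle:\ A\xi=b,\ \xi\in\mathcal C\}, \tag{2}$$
$$\mathrm v^*=\max\Big\{\min_i\Big(-\sum_ty_i^{(t)}\Big)-\langle z,a\rangle:\ D^{(t)}_{ij}+y^{(t)}_i+z^{(t)}_j\ge0\Big\}. \tag{3}$$
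The feasible set of (2) equals $\{\xi\ge0:A\xi=b\}$. A feasible point is *$\varepsilon$-optimal* if its value is within $\varepsilon$ of $\mathrm v^*$.

The coordinates $(t,i,j)$ of $\xi$ are called *edges*. Those with a given $t$ form a bipartite graph, called *layer* $t$. A *cycle* always lies within one layer, and a *forest* is a set of edges containing no cycle.

A *star* is a tuple $\nu=(i,j_1,\dots,j_N)$. Its incidence vector $\chi_\nu$ has ones at $w_i$ and at the edges $(t,i,j_t)$. Then $A_1\chi_\nu=0$, and we set $a_\nu=A_2\chi_\nu$. Define
$$\psi(z)=\min_\nu\{\langle c,\chi_\nu\rangle+\langle z,a_\nu\rangle\},\qquad f(z)=\psi(z)-\langle z,a\rangle,$$
and the *slack* $\operatorname{sl}_z(\nu)=\langle c,\chi_\nu\rangle+\langle z,a_\nu\rangle-\psi(z)\ge0$.

For fixed $z$, a best choice of $y$ in (3) is $\bar y^{(t)}_i(z)=-\min_j(D^{(t)}_{ij}+z^{(t)}_j)$, and it has value $f(z)$. Thus $\max f=\mathrm v^*$. Adding a constant to $z^{(t)}$ does not change $f$. Truncating $z^{(t)}$ at $\min_jz^{(t)}_j+L$ does not decrease $f$. Hence $f$ has a maximizer in $[0,L]^n$.

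Every feasible $\xi$ is a convex combination $\sum_\nu\mu_\nu\chi_\nu$ of stars inside its support: take $\mu_\nu=w_i\prod_t(\Pi^{(t)}_{ij_t}/w_i)$ when $w_i>0$. Consequently,
$$\langle c,\xi\rangle-f(z)=\sum_\nu\mu_\nu\operatorname{sl}_z(\nu). \tag{4}$$

Let $\Xi^*$ be the solution set of (2) and $Z^*=\arg\max f$. The *sharpness* $\alpha$ is the largest number in $(0,1]$ such that
$$\langle c,\xi\rangle-\mathrm v^*\ge\alpha\operatorname{dist}_1(\xi,\Xi^*),\qquad \mathrm v^*-f(z)\ge\alpha\operatorname{dist}_\infty(z,Z^*) \tag{5}$$
for all feasible $\xi$ and all $z$. It exists by the error bound of Hoffman (1952).

**The perturbation model.** Let $d\ge2$ and $\sigma\in(0,1]$. An adversary chooses the atoms, the $\gamma_t$, weights $\bar a^{(t)}\in\Delta_{m_t}$, and $m$ axis-parallel cubes of side $\sigma$ in $[-1,1]^d$. The following are then drawn independently.

- Each candidate $x_i$ is uniform in its cube.
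- Each weight vector is $a^{(t)}=(1-\sigma)\bar a^{(t)}+\sigma\tilde a^{(t)}$, with $\tilde a^{(t)}$ uniform in $\Delta_{m_t}$.

For a failure probability $\delta\in(0,1)$, put
$$\Gamma=\min\Big\{1,\ \min_{t,\,j\ne j'}\gamma_t\|q_j^{(t)}-q_{j'}^{(t)}\|_\infty\Big\},\qquad K=\Big\lceil\frac{100\,\ell}{\delta\sigma\Gamma}\Big\rceil,$$
$$E_0=2+2\Big\lceil\frac{\log(7m)}{\log(1+d/14)}\Big\rceil=O\Big(1+\frac{\log m}{\log d}\Big).$$
The instance is *flat* if every atom has last coordinate zero. We set $E=1$ for flat instances and $E=E_0$ otherwise.

## 3. The sGS-ADMM as a Fixed-Point Iteration

Problem (3) is equivalent to minimizing $\iota^*_{\mathcal C}(-s)+\langle b,p\rangle$ subject to $s=c+A^\top p$, where $\iota^*_{\mathcal C}$ is the support function of $\mathcal C$. The augmented Lagrangian is
$$\mathcal L_\beta(s,p;\xi)=\iota^*_{\mathcal C}(-s)+\langle b,p\rangle+\langle\xi,s-c-A^\top p\rangle+\tfrac\beta2\|s-c-A^\top p\|^2.$$
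The following is the method of Yang et al. (2021). In their notation, $s=(-u,\{V^{(t)}\})$ and $\xi=(\lambda,\{\Lambda^{(t)}\})$.

> **Algorithm 1 (sGS-ADMM).** Given $\beta>0$, $\tau\in(0,2)$ and $W^0=(\xi^0,p^0)$, repeat:
>
> **Step 1.** Minimize $\mathcal L_\beta$ over $s$.
>
> **Step 2.** Minimize $\mathcal L_\beta$ over $z$, then over $y$, then over $z$ again.
>
> **Step 3.** Replace $\xi$ by $\xi+\tau\beta(s-c-A^\top p)$.

Let $P_2$ be the orthogonal projector onto the range of $A_2^\top$, and let $Q=AA^\top+\operatorname{Diag}(A_1P_2A_1^\top,0)$.

**Proposition 1.** *We have $\frac13I\preceq Q\preceq3\ell I$. One iteration is the map $\mathcal T:(\xi,p)\mapsto(\xi^+,p^+)$ given by*
$$\begin{aligned}\hat\xi&=\Pr\nolimits_{\mathcal C}\big(\xi-\beta(c+A^\top p)\big),\\ p^+&=p+\beta^{-1}Q^{-1}(A\hat\xi-b),\\ \xi^+&=\xi+\tau\big(\hat\xi-\xi-\beta A^\top(p^+-p)\big).\end{aligned} \tag{6}$$
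*Its set of fixed points $\Omega$ is the product of the solution sets of (2) and (3).*

*Proof.* Both $A_1A_1^\top=(\operatorname{Diag}(m_t)+\mathbf 1\mathbf 1^\top)\otimes I_m$ and $A_2A_2^\top=mI$ lie between $I$ and $\ell I$. This gives $Q\preceq3\ell I$. Moreover,
$$\|p\|_Q^2=\|A_1^\top y\|^2+\|P_2A_1^\top y+A_2^\top z\|^2.$$
Hence $\|y\|^2\le\|p\|_Q^2$ and $\|z\|^2\le2\|p\|_Q^2$.

Let $s$ be the result of Step 1, and put $\hat\xi=\xi+\beta(s-c-A^\top p)$. Optimality says that $-s$ is normal to $\mathcal C$ at $\hat\xi$, which is the first line of (6).

Write $[r_1;r_2]=(A\hat\xi-b)/\beta$. The successive increments $\tilde d_z,d_y,d_z$ of Step 2, measured from $p$, satisfy
$$A_2A_2^\top\tilde d_z=r_2,\qquad A_1(A_1^\top d_y+A_2^\top\tilde d_z)=r_1,\qquad A_2(A_1^\top d_y+A_2^\top d_z)=r_2.$$
Eliminating $\tilde d_z$ gives $Q[d_y;d_z]=[r_1;r_2]$. The last line of (6) is Step 3. Finally, a fixed point is characterized by $\hat\xi=\xi$ and $A\xi=b$, which are the KKT conditions. ∎

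Put $P=A^\top Q^{-1}A$, so that $0\preceq P\preceq I$. For $W=(\xi,p)$, define
$$H=\tau^{-1}\big(I-\tfrac\tau2P\big)^{-1},\qquad \|W\|_M^2=\beta^{-1}\|\xi\|_H^2+\beta\|p\|_Q^2.$$
The eigenvalues of $H$ lie in $[\frac1\tau,\frac2{\tau(2-\tau)}]$.

**Proposition 2.** *For all $W$ and $W'$,*
$$\|\mathcal TW-\mathcal TW'\|_M^2\le\|W-W'\|_M^2-\tfrac{2-\tau}8\|(W-\mathcal TW)-(W'-\mathcal TW')\|_M^2.$$

*Proof.* Rescaling $c$ and $p$, we may take $\beta=1$. In this proof, each variable denotes the difference between its values for $W$ and $W'$. Let $r=(I-P)\hat\xi-\xi$. Then $\xi^+=\xi+\tau r$ and $p^+=p+Q^{-1}A\hat\xi$.

Firm nonexpansiveness of the projection gives $\langle\hat\xi,\xi-A^\top p\rangle\ge\|\hat\xi\|^2$. Therefore
$$\|p\|_Q^2-\|p^+\|_Q^2\ge\langle\hat\xi,P\hat\xi\rangle+2\langle\hat\xi,r\rangle.$$
Use an orthonormal eigenbasis of $P$, with eigenvalues $\lambda_k$, and set $\omega_k=(2-\tau)/(1-\tau\lambda_k/2)\le2$. After adding $\|\xi\|_H^2-\|\xi^+\|_H^2$, we find that the squared $M$-norm decreases by at least
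$$\sum_k\big(\omega_kr_k^2+\omega_k\lambda_kr_k\hat\xi_k+\lambda_k\hat\xi_k^2\big)\ge\frac14\sum_k\big(\omega_kr_k^2+\lambda_k\hat\xi_k^2\big).$$
Here we used $\omega_k\lambda_k\le2$. The claim follows because
$$\|\xi^+-\xi\|_H^2+\|p^+-p\|_Q^2=\sum_k\Big(\frac\tau{2-\tau}\omega_kr_k^2+\lambda_k\hat\xi_k^2\Big).\qquad∎$$

## 4. Convergence Analysis

We first reduce the rate to the sharpness $\alpha$, and then bound $\alpha$ in the perturbation model.

### 4.1 The Rate in Terms of Sharpness

**Lemma 3.** *The set $\Omega$ contains a point $W^*$ with $\|W^*\|_M\lesssim\ell^2$. For every $W$,*
$$\operatorname{dist}_M(W,\Omega)\lesssim\alpha^{-1}\ell^{3/2}\,(\ell^2+\|W\|_M)\,\|W-\mathcal TW\|_M.$$

*Proof.* For the first claim, take any $\xi^*\in\Xi^*$, a point $z^*\in Z^*\cap[0,L]^n$, and $y^*=\bar y(z^*)$.

Put $R=\ell^2+\|W\|_M$ and $\varepsilon=\|W-\mathcal TW\|_M$. Proposition 2 gives $\varepsilon\lesssim R$. From (6) and $AA^\top\preceq Q\preceq3\ell I$, we get
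$$\|\hat\xi-\xi\|\lesssim\varepsilon,\qquad\|\hat\xi\|\lesssim R,\qquad\|A\hat\xi-b\|_1\lesssim\ell\varepsilon,\qquad|\langle p,A\hat\xi-b\rangle|\lesssim R\varepsilon.$$
By (1), there is a feasible $\tilde\xi$ with $\|\tilde\xi-\hat\xi\|_1\lesssim\ell\varepsilon$.

Let $s=c+A^\top p+(\hat\xi-\xi)/\beta$. The point $\hat\xi$ minimizes $\langle s,\cdot\rangle$ over $\mathcal C$. Hence the edge entries of $s$ are nonnegative, and its smallest $w$-entry is
$$\vartheta=\langle s,\hat\xi\rangle=\langle c,\tilde\xi\rangle+\langle z,a\rangle+O(R\varepsilon). \tag{7}$$
Since each $\chi_\nu$ belongs to $\mathcal C$, we also have $\vartheta\le\psi(z)+O(R\varepsilon)$. Thus $\langle c,\tilde\xi\rangle-f(z)\lesssim R\varepsilon$. Put $\zeta=R\varepsilon/\alpha$. By (5), $\operatorname{dist}(\xi,\Xi^*)\lesssim\zeta$, and $\|z-z^*\|_\infty\lesssim\zeta$ for some $z^*\in Z^*$.

It remains to correct $y$. A pair $(y^*,z^*)$ solves (3) whenever
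$$y^*\ge\bar y(z^*),\qquad\sum_ty_i^{*(t)}\le-\psi(z^*)\quad\text{for all }i,$$
and $\bar y(z^*)$ satisfies these conditions. The vector $y$ violates the first by $O(\zeta)$ per entry, because the edge entries of $s$ are nonnegative. It violates the second by $O(N\zeta)$, by (7).

Raise $y$ to $\max\{y,\bar y(z^*)\}$, and then lower entries towards $\bar y(z^*)$ until the second condition holds. The total change is $O(N\zeta)$ for each $i$. We obtain a dual solution $p^*$ with $\|p-p^*\|\lesssim\ell\zeta$, so $\|p-p^*\|_Q\lesssim\ell^{3/2}\zeta$. ∎

**Theorem 4.** *Let $\beta>0$, $\tau\in(0,2)$ and $R=\ell^2+\|W^0\|_M$. On every instance, Algorithm 1 satisfies*
$$\operatorname{dist}_M^2(W^{k+1},\Omega)\le\rho\operatorname{dist}_M^2(W^k,\Omega)\quad(k\ge0),\qquad\rho=1-\frac{c_0\alpha^2}{\ell^3R^2},$$
*where $c_0\in(0,1)$ depends only on $\beta$ and $\tau$. The iterates converge to some $W^\infty\in\Omega$, and $\|W^k-W^\infty\|_M\le2\rho^{k/2}\operatorname{dist}_M(W^0,\Omega)$.*

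*Proof.* By Proposition 2, the distance to each point of $\Omega$ is nonincreasing. Hence $\|W^k\|_M\lesssim R$. Apply Proposition 2 with $W'$ the $M$-projection of $W^k$ onto $\Omega$, and bound the residual from below by Lemma 3. This gives the contraction. All later iterates stay within $\operatorname{dist}_M(W^k,\Omega)$ of $W'$, which proves the last assertion. ∎

The remaining variable $s^{k+1}$ is a Lipschitz function of $W^k$, so it converges at the same rate.

### 4.2 Three Probabilistic Lemmas

For a vector $g$ indexed like $\xi$, let $g_w\in\mathbb R^m$ be its $w$-part. Define its *force* $F(g)\in\mathbb R^{m\times d}$ by
$$F(g)_i=\tfrac12\nabla_{x_i}\langle c,g\rangle=\sum_t\gamma_t\sum_jg^{(t)}_{ij}\,(x_i-q_j^{(t)}).$$
Also let $\mathcal Z=\{z:\ z_1^{(t)}=0\text{ for all }t,\ \|z\|_\infty\le L+1\}$.

**Lemma 5.** *Let $\varepsilon>0$ and $\kappa\in(0,1]$.*

*(i) The probability that two $\varepsilon$-optimal points of (2) satisfy $\|F(\xi-\xi')\|_\infty\ge\kappa$ is at most $16md\,\varepsilon/(\sigma\kappa^2)$.*

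*(ii) The probability that two points of $\mathcal Z$ with $f\ge\mathrm v^*-\varepsilon$ satisfy $\|z-z'\|_\infty\ge\kappa$ is at most $16(L+1)n^2\varepsilon/(\sigma\kappa^2)$.*

*Proof.* We may assume $4\varepsilon\le\kappa$, since otherwise both bounds exceed one.

Let $\phi$ be the minimum of a compact family of differentiable concave functions on $\mathbb R$. Suppose that they are $V$-Lipschitz within distance one of a bounded interval $I$. Call $\theta\in I$ *bad* if two members have values at most $\phi(\theta)+\varepsilon$ at $\theta$, and their slopes there differ by at least $\kappa$.

Put $u=4\varepsilon/\kappa$. At a bad point, the two tangent lines give
$$2\phi(\theta)-\phi(\theta-u)-\phi(\theta+u)\ge u\kappa-2\varepsilon=2\varepsilon.$$
The left side is nonnegative everywhere. Its integral over $I$ telescopes to at most $2Vu^2$. So the bad points have measure at most $16V\varepsilon/\kappa^2$.

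For (i), fix everything except one coordinate $\theta=x_{ik}$. Use the functions $\langle c,\xi\rangle-\theta^2$, with $\xi$ feasible. They are concave because $w_i\le1$, and they are $4$-Lipschitz on $[-2,2]$. Their slopes are $2F(\xi)_{ik}-2\theta$. Apply the estimate with slope difference $2\kappa$, divide by $\sigma$, and sum over $i$ and $k$.

For (ii), fix $t$ and $j\ge2$. Condition on everything except the division of mass between $a_1^{(t)}$ and $\theta=a_j^{(t)}$. Then $\theta$ is uniform on an interval of length $\sigma(\tilde a_1^{(t)}+\tilde a_j^{(t)})$. The functions $-f(z)$, $z\in\mathcal Z$, are affine in $\theta$ with slopes $z^{(t)}_j$. Apply the estimate with $V=L+1$, use $\mathbb E(\tilde a_1^{(t)}+\tilde a_j^{(t)})^{-1}=m_t-1$, and sum over $t$ and $j$. ∎

**Lemma 6.** *The following statements hold.*

*(i) Almost surely, (2) has a unique solution $\xi^*$, with support $S$, and $f$ has a unique maximizer $z^*$ with $z^{*(t)}_1=0$ for all $t$. For each star $\nu$, there is a unique $g^\nu\in\ker A$ that agrees with $\chi_\nu$ outside $S$. It satisfies $\langle c,g^\nu\rangle=\operatorname{sl}_{z^*}(\nu)$.*

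*(ii) With probability at least $1-\delta/10$, every positive entry of $\xi^*$ is at least $K^{-3}$.*

*(iii) With probability at least $1-\delta/10$, every star through a candidate $i$ with $w_i^*=0$ has slack at least $K^{-4}$.*

*Proof.* *Statement* (i). Every one-dimensional face of the feasible polytope is parallel to a circuit of $A$, that is, a nonzero kernel vector $g$ of minimal support. There are finitely many circuits up to scaling.

If $g_w\ne0$, then $\langle c,g\rangle$ has a nonzero quadratic part in $X$. If $g_w=0$, then $g$ is an alternating cycle, and $F(g)\ne0$ because the atoms are distinct. Thus, for almost every $X$, no circuit has zero cost. For such $X$, the solution is unique for every $a$. It is a vertex, so $\ker A$ contains no nonzero vector supported in $S$.

Let $\mathcal A=\prod_t\Delta_{m_t}$. Almost surely, $a$ lies in none of the finitely many proper affine subspaces of $\operatorname{aff}\mathcal A$ spanned by vectors $a_\nu$. Then the vectors $a_{\nu'}$ of the stars $\nu'$ inside $S$ affinely span $\mathcal A$. By (4), these stars have zero slack at every maximizer of $f$. This determines the maximizer up to a constant in each layer.

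Finally, write $a_\nu$ as an affine combination $\sum\lambda_{\nu'}a_{\nu'}$ of such vectors. Then $g^\nu=\chi_\nu-\sum\lambda_{\nu'}\chi_{\nu'}$ has the stated properties.

*Statement* (ii). Fix $X$ as above. For each possible optimal support $S$, choose for every edge of $S$ a star inside $S$ containing it. Let $\xi_S$ be the average of their incidence vectors. Its support is $S$, and its positive entries are at least $1/(mn)$.

Put $\lambda=mnK^{-3}<\sigma$ and $\sigma_0=(\sigma-\lambda)/(1-\lambda)$. On $(1-\sigma_0)\bar a+\sigma_0\mathcal A$, consider the map
$$a_0\mapsto(1-\lambda)a_0+\lambda A_2\xi_{S(a_0)}.$$
Its image lies in $(1-\sigma)\bar a+\sigma\mathcal A$. By (4), the solution at the image of $a_0$ is $(1-\lambda)\xi^*(a_0)+\lambda\xi_{S(a_0)}$. This solution has support $S(a_0)$, and its positive entries are at least $K^{-3}$.

The image point therefore determines $S(a_0)$, and hence $a_0$. So the map is injective. It is a homothety of ratio $1-\lambda$ on each of finitely many pieces. Its image has probability
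$$(1-\lambda/\sigma)^{n-N}\ge1-mn^2/(\sigma K^3)\ge1-\delta/10.$$

*Statement* (iii). We may assume $m\ge2$. Delete candidate $i$, and let $\psi'$ and $z'$ be the function $\psi$ and the normalized dual solution of the smaller instance. They are independent of $x_i$.

If $w_i^*=0$, the two instances have the same value. Since $\psi'\ge\psi$, it follows that $z^*=z'$ and $\psi(z^*)=\psi'(z')$. The least slack of a star through $i$ is then
$$\sum_t\min_j\big(\gamma_t\|x_i-q_j^{(t)}\|^2+z_j'^{(t)}\big)-\psi'(z').$$
As a function of one coordinate of $x_i$, this expression has at most $n$ pieces, each a monic quadratic. A monic quadratic takes values in $[0,K^{-4}]$ on a set of measure at most $2K^{-2}$. Summing over $i$ bounds the failure probability by $2mn/(\sigma K^2)\le\delta/10$. ∎

Lemma 5(i) controls only the force of the difference of two nearly optimal solutions. The next lemma will turn a small force into a small difference. It uses the fact that each candidate contributes $d\ge2$ equations but only one unknown.

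**Lemma 7.** *Let $G_1,\dots,G_d$ be fixed $m\times m$ matrices with absolute row sums at most $B$, where $B\ge1$. Let the $x_{ik}$ be independent and uniform on intervals of length $r$ in $[-1,1]$. Let $\Theta\ge\max\{6B/r,6m\}$ be an integer. With probability at least $1-3/\Theta$,*
$$\max_{i,k}|x_{ik}h_i-(G_kh)_i|\ge\Theta^{-E_0}\|h\|_\infty\qquad\text{for all }h\in\mathbb R^m.$$

*Proof.* For nonzero $\omega\in\mathbb Z^m$, let $s(\omega)$ be the size of its support, and put
$$\Phi(\omega)=\sum_{\omega_i\ne0}\max\{0,\log_\Theta|\omega_i|-1\}.$$
Call $\omega$ *regular* if $d\,\Phi(\omega)\ge14\,s(\omega)$. For fixed $\omega$, the event
$$|x_{ik}\omega_i-(G_k\omega)_i|\le3B\quad\text{for all }i,k \tag{8}$$
confines each $x_{ik}$ with $\omega_i\ne0$ to a fixed interval of length $6B/|\omega_i|$. Its probability is therefore at most $\Theta^{-d\Phi(\omega)}$.

For regular $\omega$, the assumption $d\ge2$ gives $d\Phi\ge\frac32\Phi+\frac d4\Phi\ge\frac32(\Phi+s)+2s$. Hence
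$$\Theta^{-d\Phi(\omega)}\le\Theta^{-1}\prod_{\omega_i\ne0}\frac1{\Theta|\omega_i|^{3/2}}.$$
Since $2\sum_{j\ge1}j^{-3/2}<6$, the sum over all regular $\omega$ is at most $\Theta^{-1}(1+6/\Theta)^m\le3/\Theta$. It remains to show that any $h$ violating the conclusion yields a regular $\omega$ satisfying (8).

Normalize $\|h\|_\infty=1$. Put $s_l=\#\{i:|h_i|\ge\Theta^{-l}\}$ and $\Sigma_l=s_0+\dots+s_l$. We claim that
$$s_l\le\tfrac d{14}\Sigma_{l-2}\quad\text{for some }2\le l\le E_0. \tag{9}$$
Otherwise, $\Sigma_l\ge(1+d/14)\Sigma_{l-2}$ throughout this range. As $\Sigma_0\ge1$, this gives $\Sigma_{E_0-2}\ge7m$. Then $s_{E_0}>m$, which is impossible.

Take $l$ as in (9), and round $\Theta^lh$ towards zero to obtain $\omega$. Then $s(\omega)=s_l$. If $0\le j\le l$ and $|h_i|\ge\Theta^{-j}$, then $|\omega_i|\ge\Theta^{l-j}$. It follows that $\Phi(\omega)\ge\Sigma_{l-2}$, so $\omega$ is regular. The left side of (8) is at most $\Theta^{l-E_0}+1+B\le3B$. ∎

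### 4.3 The Rate on Perturbed Instances

**Proposition 8.** *With probability at least $1-\delta$, the sharpness satisfies $\alpha\ge K^{-15-34E}$.*

*Proof.* Assume the conclusions of Lemma 6. We exclude four more events, each of probability at most $\delta/10$. Put
$$\varepsilon_0=K^{-17E},\qquad\alpha_0=K^{-11}\varepsilon_0^2.$$

*Step 1: one forest serves all nearby instances.* Divide the cube of each candidate into subcubes of side $r=\sigma K^{-15}$. Let $X_0$ consist of the centres of the subcubes containing $x_1,\dots,x_m$. Passing between $X$ and $X_0$ changes the cost of any feasible point by at most $2dr$. It therefore changes its optimality gap by at most $4dr\le K^{-14}/2$.

Let $T$ be the set of edges $e$ such that some $K^{-14}$-optimal point for $(a,X_0)$ has $\xi_e\ge K^{-4}$. This set depends only on $(a,X_0)$. By Lemma 6(ii), it contains every edge of $S$.

Suppose that $T$ contains a cycle. Choose one witness for each edge of $T$, and average them. The average is $2K^{-14}$-optimal for $(a,X)$ and has mass at least $\theta=K^{-4}/(mn)$ on every edge of $T$. Push mass $\theta$ around the cycle, in a direction that does not increase the cost at $X$.

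At a candidate on the cycle, with neighbours $j,j'$ in layer $t$, the force changes by $\pm\theta\gamma_t(q_j^{(t)}-q_{j'}^{(t)})$. This has maximum norm at least $\theta\Gamma\ge K^{-6}$. By Lemma 5(i), such a pair of points exists with probability at most $32md/(\sigma K^2)\le\delta/10$. We may thus assume that $T$ is a forest.

*Step 2: vectors on nearby forests have large force.* Consider a forest $T'$. For $e=(t,i,j)\in T'$, delete $e$ from layer $t$ of $T'$, and let $I_e$ be the set of candidates in the component of $i$.

Let $g$ be any vector whose nonzero edge entries lie in $T'$, and put $h=g_w$. Summing the rows of $Ag$ over this component, with opposite signs for candidates and atoms, gives
$$\Big|g_e-\sum_{i'\in I_e}h_{i'}\Big|\le\|Ag\|_1. \tag{10}$$
Define
$$(G_kh)_i=\sum_{t,j:\,(t,i,j)\in T'}\gamma_t\,q^{(t)}_{jk}\sum_{i'\in I_{(t,i,j)}}h_{i'}.$$
For fixed $T'$, these matrices do not depend on $X$. Their absolute row sums are at most $mn$. From (10),
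$$\big|F(g)_{ik}-\big(x_{ik}h_i-(G_kh)_i\big)\big|\le(n+1)\|Ag\|_1.$$

Let $\mathcal F$ be the family of forests obtained from $T$ by adding at most one edge and deleting at most one edge. It has at most $\ell^4$ members. Conditional on $(a,X_0)$, this family is fixed, and the $x_{ik}$ are independent and uniform on intervals of length $r$.

Apply Lemma 7 to each member, with $B=mn$ and $\Theta=K^{17}$. For a flat instance, use instead that $G_d=0$, and that $\min_i|x_{id}|\ge K^{-1}$ except with probability $2m/(\sigma K)$. In both cases, outside an event of probability $\delta/10$,
$$\|F(g)\|_\infty\ge\varepsilon_0\|g_w\|_\infty-(n+1)\|Ag\|_1 \tag{11}$$
for every $g$ whose nonzero edge entries lie in a member of $\mathcal F$.

*Step 3: primal sharpness.* Suppose that a feasible $\xi=\sum\mu_\nu\chi_\nu$ satisfies $\langle c,\xi-\xi^*\rangle<\alpha_0\|\xi-\xi^*\|_1$. Kernel vectors are determined by their entries outside $S$, so $\xi-\xi^*=\sum\mu_\nu g^\nu$.

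If $\nu$ passes through a candidate $i$ with $w^*_i>0$, choose a star inside $S$ through $i$. Replace its $t$-th atom by that of $\nu$, and call the result $\nu_t$. Then $g^\nu=\sum_tg^{\nu_t}$, and each $\nu_t$ has at most one edge outside $S$.

Costs are additive and the norm is subadditive. Hence there is $g\in\ker A$ with $\|g\|_1=1$ and $\langle c,g\rangle<\alpha_0$, of one of the following two types.

(a) Outside $S$, the vector $g$ has a single nonzero entry, which is positive and lies on an edge $e$.

(b) Outside $S$, it equals $\mu\chi_\nu$, where $\mu>0$ and $\nu$ passes through a candidate with $w^*_i=0$.

By Lemma 6(ii), the point $\xi'=\xi^*+K^{-3}g$ is feasible. It is $K^{-3}\alpha_0$-optimal.

In case (a), put $g'=g$ and $\mu=0$. We claim that the support of $g$ contains no cycle. Otherwise $g$ is that alternating cycle, because the kernel vectors supported in $S\cup\{e\}$ form a line. Then $\xi'_e\ge K^{-3}/(2m)\ge K^{-4}$, so $e\in T$, and the cycle lies in $T$. This contradicts Step 1. Since $T\cup\{e\}$ contains at most one cycle, the edges of $g'$ lie in a member of $\mathcal F$.

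In case (b), put $g'=g-\mu\chi_\nu$, which is supported in $S$. Since $\langle c,g\rangle=\mu\operatorname{sl}_{z^*}(\nu)$, Lemma 6(iii) gives $\mu\le K^4\alpha_0$.

In both cases,
$$\|Ag'\|_1=N\mu,\qquad\|g-g'\|_1=(N+1)\mu,\qquad\|F(g-g')\|_\infty\le2\mu.$$
By (10),
$$\tfrac34\le\|g'\|_1\le(m+m^2n)\|g'_w\|_\infty+mnN\mu.$$
The last term is at most $\frac14$, so $\|g'_w\|_\infty\ge2K^{-3}$. Applying (11) to $g'$ now gives
$$\|F(g)\|_\infty\ge2K^{-3}\varepsilon_0-K^6\alpha_0\ge K^{-3}\varepsilon_0.$$
Thus $\xi^*$ and $\xi'$ are $K^{-14}\varepsilon_0^2$-optimal, and their forces differ by at least $K^{-6}\varepsilon_0$. By Lemma 5(i), this has probability at most $16md/(\sigma K^2)\le\delta/10$. Outside that event, the first inequality in (5) holds with constant $\alpha_0$.

*Step 4: dual sharpness.* Stars inside $S$ have zero slack. For any other star, $g^\nu$ is a feasible direction at $\xi^*$ and has an entry equal to one. Step 3 therefore gives $\operatorname{sl}_{z^*}(\nu)=\langle c,g^\nu\rangle\ge\alpha_0$.

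Let $h$ satisfy $\|h\|_\infty=1$ and $h_1^{(t)}=0$ for all $t$. Put $u_0=\alpha_0/(2N)$. Since $|\langle h,a_\nu\rangle|\le N$, the minimum defining $\psi(z^*+uh)$ is attained at a star inside $S$ for $0\le u\le u_0$. These stars all have the same value at $u=0$. Hence $f(z^*+uh)$ is affine on $[0,u_0]$. Both endpoints $z^*$ and $z^*+u_0h$ lie in $\mathcal Z$.

Apply Lemma 5(ii) with $\kappa=u_0$ and $\varepsilon=K^{-4}\alpha_0u_0$. Except with probability $32(L+1)n^2N/(\sigma K^4)\le\delta/10$, the slope on this interval is at most $-K^{-4}\alpha_0$, for every such $h$. Concavity then gives
$$\mathrm v^*-f(z^*+uh)\ge K^{-4}\alpha_0u\qquad\text{for all }u\ge0.$$
Both $f$ and $Z^*$ are invariant under adding constants within layers. So the second inequality in (5) holds with constant $K^{-4}\alpha_0=K^{-15-34E}$. ∎

We can now state the main result.

**Theorem 9.** *Draw an instance from the perturbation model of Section 2. With probability at least $1-\delta$, the following holds simultaneously for all $\beta>0$, all $\tau\in(0,2)$ and all starting points. The iterates of Algorithm 1 satisfy*
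$$\operatorname{dist}_M^2(W^{k+1},\Omega)\le\Big(1-\frac{c_0\,K^{-30-68E}}{\ell^3(\ell^2+\|W^0\|_M)^2}\Big)\operatorname{dist}_M^2(W^k,\Omega)\qquad(k\ge0).$$
*In particular, when started at the origin, the algorithm is within distance $\varepsilon\in(0,1)$ of an exact primal–dual solution after*
$$O\big(K^{105E}\log(\ell/\varepsilon)\big)$$
*iterations. Here $E=O(1+\log m/\log d)$ in general, and $E=1$ for flat instances.*

*Proof.* Combine Theorem 4 and Proposition 8. The event in Proposition 8 concerns only the instance. For $W^0=0$, use $\ell^7\le K^7$ and $\operatorname{dist}_M(0,\Omega)\lesssim\ell^2$. ∎

Any data in $\mathbb R^{d-1}$, such as images on a pixel grid, become flat when embedded in $\mathbb R^d$. Perturbing the candidates in one extra dimension thus gives a polynomial rate.

The theorem also covers atoms that are independently perturbed in cubes of side $\sigma$. In that case, a union bound over pairs gives $\Gamma\ge\delta\sigma\min_t\gamma_t/n^2$ except with probability $\delta$. No separation assumption is then needed.

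## 5. Instances with Slow Convergence

We show that random weights alone do not suffice, even for flat instances on a small lattice.

**Proposition 10.** *Let $J\ge1$, $m=3J+2$, $N=3$, $m_t=J+1$ and $\gamma_t=\frac13$. There are a flat instance with all points in $\frac1{3J}\mathbb Z^4\cap[-1,1]^4$, and weights $\bar a$ with entries in $\frac1m\mathbb Z$, with the following property. For all weights $a$ with $\|a-\bar a\|_\infty\le1/(8m^2)$, there is a starting point with entries of size $O(1)$ for which*
$$\|w^k-w^*\|_\infty\ge\frac1{2m}\qquad\text{whenever }k\le c_12^J/m.$$
*Here $w^*$ is any optimal weight vector, and $c_1>0$ depends only on $\beta$ and $\tau$.*

*Proof.* Index the candidates by the integer triples $i=(i_1,i_2,i_3)$ given by
$$\mathsf u_l=(l,0,l),\qquad\mathsf u'_l=(0,l,l),\qquad\mathsf v_{l-1}=(l-1,l-1,l)\qquad(1\le l\le J),$$
together with $\mathsf v_J=(J,J,0)$ and $\mathsf o=(0,0,0)$. Put $\varrho=1/(3J)$ and $x_i=\varrho\,(i_1,i_2,i_3,\mathbb 1[i=\mathsf v_J])$. For $0\le j\le J$, let $q_j^{(t)}$ be $3\varrho j$ times the $t$-th unit vector. Then
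$$D^{(t)}_{ij}=\varrho^2\big((j-i_t)^2+2j^2-i_t^2\big)+\tfrac13\|x_i\|^2.$$
Let $\bar a_j^{(t)}=\#\{i:i_t=j\}/m$. Call a feasible point *aligned* if it uses only edges $(t,i,i_t)$.

We first construct two aligned points. Put $\epsilon=a-\bar a$ and $\eta(\mathsf v_0)=0$. For $1\le l\le J$, set
$$\eta(\mathsf v_l)=\tfrac12\big(\eta(\mathsf v_{l-1})+\epsilon_l^{(1)}+\epsilon_l^{(2)}-\epsilon_l^{(3)}\big),\qquad\eta(\mathsf u_l)=\epsilon_l^{(1)}-\eta(\mathsf v_l),\qquad\eta(\mathsf u'_l)=\epsilon_l^{(2)}-\eta(\mathsf v_l).$$
These entries have absolute value at most $4\|\epsilon\|_\infty$. Choose $\eta(\mathsf o)$ so that all entries sum to zero. Then $w^0=\frac1m\mathbf 1+\eta\ge\frac1{2m}$ defines an aligned point $\xi^0$, with $w^0(\mathsf v_0)=1/m$.

Next let
$$h(\mathsf v_l)=2^{-l},\qquad h(\mathsf u_l)=h(\mathsf u_l')=-2^{-l},\qquad h(\mathsf o)=-2^{-J}.$$
The sum of $h$ over each set $\{i:i_t=j\}$ is zero. So $w^0-h/m\ge0$ defines an aligned point with no mass at $\mathsf v_0$.

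Now set $\pi_0^{(t)}=0$ and $\pi_l^{(1)}=\pi_l^{(2)}=-\pi_l^{(3)}=2^{l-J-1}$ for $l\ge1$. Checking each type of candidate gives
$$\sum_t\pi^{(t)}_{i_t}=\mathbb 1[i=\mathsf v_J]-2^{-J}\,\mathbb 1[i=\mathsf v_0].$$
Define $p^0=(y,z)$ by
$$z_j^{(t)}=-\varrho^2(2j^2+\pi_j^{(t)}),\qquad y_i^{(t)}=\varrho^2(i_t^2+\pi_{i_t}^{(t)})-\tfrac13\|x_i\|^2.$$
The edge entries of $c+A^\top p^0$ vanish on aligned edges and are at least $\varrho^2/2$ elsewhere. Its $w$-entries vanish, except for the value $\varrho^22^{-J}$ at $\mathsf v_0$. Hence the optimal points are exactly the aligned points with $w(\mathsf v_0)=0$.

Start from $W^0=(\xi^0,p^0)$. Without the exceptional entry at $\mathsf v_0$, the projection in (6) would return $\xi^0$. Thus $\|\hat\xi-\xi^0\|\le\beta2^{-J}$. Since $A\xi^0=b$ and $0\preceq P\preceq I$, it follows that $\|\mathcal TW^0-W^0\|_M\lesssim2^{-J}$.

Proposition 2 now gives $\|W^k-W^0\|_M\lesssim k2^{-J}$. Therefore $w^k(\mathsf v_0)\ge1/(2m)$ for $k\le c_12^J/m$. ∎

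The aligned extension of $h$ spans the kernel vectors on its support. It is thus a circuit of $A$ whose entries have ratio $2^J$, as claimed in Section 1.

**Remark 11 (Random candidates alone do not suffice).** Take $N=m=1$, two atoms, and $a=(1-\epsilon,\epsilon)$ with $0<\epsilon<1$. Start from $w=1$, $\Pi=(1,0)$, $y=0$ and $z=(-D_{11},1-D_{12})$. Wherever the candidate lies, $\|\mathcal TW^0-W^0\|_M\lesssim\epsilon$. Every dual solution satisfies $D_{11}+z_1=D_{12}+z_2$, so approaching one takes $\Omega(1/\epsilon)$ iterations.

## 6. Concluding Remarks

We have bounded the contraction factor of the sGS-ADMM for Euclidean barycenter problems in which only the weights and the candidates are perturbed. The number of iterations per digit is quasi-polynomial for every $d\ge2$ and every $N$. It is polynomial in high dimension and for flat instances. Without the perturbation, it can be exponential.

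As usual in smoothed analysis, the algorithm converges to a solution of the perturbed instance. The penalty $\beta$ is held fixed, and the exponents are far too large to predict running times. We do not know whether the bound can be made polynomial for instances of fixed dimension that are not flat. The factor $\log m/\log d$ enters only through Lemma 7.
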